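# Network Maximal Correlation of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal correlation between consecutive samples of a finite Markov chain is a singular value. Network Maximal Correlation (NMC) extends maximal correlation to graphs, and a Markov chain comes with a graph of its own, the path. Here, we ask how much NMC a stationary chain has per edge of a long path. For reversible chains, this rate equals the maximal correlation. If transformations may take complex values, it is the numerical radius of the transition operator. We show that for real transformations no such formula exists. The optimal transformations of a Markov chain can be forced to follow the trajectories of any system of quadratic relations on a sphere. Consequently, for a fixed number of states $D$, it is undecidable whether a chain with rational probabilities has rate at least $1/(16D)$. There is a rational chain whose optimal transformations on the infinite path are all noncomputable. On a finite path whose length is given in binary, approximating NMC within additive error one is PSPACE-complete. All three results hold for chains in which the law of two consecutive samples is within a factor of two of a product law.

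## 1 Introduction

Maximal Correlation (MC) is the largest correlation between a function of one random variable and a function of another [1–3]. For finite alphabets it is a singular value of a normalized joint distribution matrix, and the optimal functions are singular vectors. Feizi, Makhdoumi, Duffy, Kellis and Médard [4] extended MC to variables placed on a graph. Their *Network Maximal Correlation* (NMC) gives each node one transformation with zero mean and unit variance, and maximizes the sum of the correlations along edges. They related this optimization to the Maximum Correlation Problem and to Max-Cut, and obtained a $1-\epsilon$ approximation on graphs of polynomial growth by partitioning.

One of the simplest instances of NMC is a stationary Markov chain on the path that joins consecutive times. This graph has no cycles, and every edge carries the same joint law. One might therefore expect the NMC per edge to be a spectral quantity. Such formulas do hold for a related measure: Guo and Zhang [5] normalize only the total variance, and evaluate the resulting extreme correlations of stationary Gaussian processes by Fourier analysis. To our knowledge, the NMC per edge of a Markov chain has not been studied.

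Statistical mechanics also suggests a simple answer, since NMC on a path is a ground state problem for a classical chain of unit vectors. For isotropic bilinear interactions, ground states are spirals [6, 7]. For finitely many spin values, the energy per site is efficiently computable in one dimension and becomes undecidable in two [8]. The hardness results of [9, 10] for translation-invariant chains use quantum spins. It is known that piecewise affine maps can simulate Turing machines [11, 12], and that exact threshold questions for the joint spectral radius are undecidable [13]. Given an arbitrary polynomial interaction, one could import such a simulation by penalizing its violations. NMC, however, offers only one bilinear form and one variance constraint per node.

In this paper, we show that these are enough. For any system of quadratic relations between consecutive points of a sphere, we construct a Markov chain whose NMC rate reaches a prescribed rational value exactly when the system has a bi-infinite trajectory. In that case we determine all optimal stationary choices of transformations. The main step is a two-dimensional component of the transformations, which we call a clock. It breaks translation symmetry, so that the variance constraint enforces different equations at different times.

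We then apply this construction with a fixed number of states. Using theorems of Hooper [14] and Jeandel [15], we prove that comparing the rate with a rational threshold is undecidable and that optimal transformations can be noncomputable. Using a quantitative form of the construction, we prove that additive approximation of NMC on long finite paths is PSPACE-complete.

## 2 The NMC Rate

### 2.1 Notation

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain with $D\ge2$ states. It is specified by the law $P$ of $(X_0,X_1)$, whose two marginals equal a positive distribution $\mu$. The chain is *rational* if $P$ has rational entries. Let $H$ be the space of real functions with zero mean under $\mu$, with the inner product of $L^2(\mu)$. Define $T:H\to H$ by
$$\langle\phi,T\psi\rangle=\mathbb E[\phi(X_0)\psi(X_1)].$$
We write $|\cdot|$ for the standard Euclidean norm and $\mathrm i$ for the imaginary unit.

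### 2.2 Definition and General Properties

**Definition 1 (NMC rate)** The NMC [4] of the chain on a path with $n$ edges, and its *NMC rate*, are
$$\rho_n=\max_{\phi_t\in H,\ \|\phi_t\|=1}\ \sum_{t=0}^{n-1}\langle\phi_t,T\phi_{t+1}\rangle,\qquad r=\lim_{n\to\infty}\frac{\rho_n}{n}.\tag{2.1}$$

In particular, $\rho_1$ is the MC of $X_0$ and $X_1$. The next definition describes transformations on the infinite path.

**Definition 2** A *scheme* is a shift-invariant probability law on sequences $(\phi_t)_{t\in\mathbb Z}$ of unit vectors of $H$. Its *value* is $\mathbb E\langle\phi_0,T\phi_1\rangle$. It is *optimal* if its value is $r$.

**Proposition 1** *The limit $r$ exists, and $nr\le\rho_n\le(n+1)r$ for all $n\ge1$. Every scheme has value at most $r$. For each $n$, form a scheme by repeating a maximizer of (2.1) periodically and applying a uniformly random shift. Then every weak limit point of these schemes is optimal.*

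**Proof** See Section 6.1. ∎

Thus optimal schemes exist, and they describe the local statistics of maximizers on long paths. The two-sided bound is the partitioning argument of [4] for a path. It shows that $r$ can be approximated to any accuracy.

Let $\operatorname{nr}(T)=\max|\langle v,Tv\rangle|$ be the numerical radius, where $v$ ranges over unit vectors of the complexification of $H$. The following is the spiral argument of [6, 7].

**Proposition 2** *We have $r\le\operatorname{nr}(T)\le\rho_1$, with equalities for reversible chains. If complex transformations are allowed and the real part of the objective is maximized, the rate equals $\operatorname{nr}(T)$.*

**Proof** See Section 6.2. ∎

**Example 1** For a random walk on $\mathbb Z_3$, the operator $T$ is $\rho_1$ times a plane rotation. Rotating $\phi_t$ by a fixed angle at each step gives $r=\rho_1$.

**Example 2** Let $X_t=(Y_t,Y_{t+1})$, where the $Y_t$ are independent uniform signs. Then $\rho_1=1$ and $\operatorname{nr}(T)=1/2$. Propositions 1 and 2 give $r=1/2$.

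## 3 Simulation of Quadratic Systems by NMC

### 3.1 Definition and Main Result

**Definition 3** A *quadratic system* of size $(N,J)$ is a list of quadratic forms $g_1,\dots,g_J$ on $\mathbb R^N\times\mathbb R^N$, scaled so that $|g_j(y)|\le|y|^2/4$. A *trajectory* is a sequence of unit vectors $(a_k)_{k\in\mathbb Z}$ with $g_j(a_k,a_{k+1})=0$ for all $j,k$. A *$\delta$-trajectory of length $L$* is a sequence $a_0,\dots,a_L$ with $\big||a_k|-1\big|\le\delta$ and $|g_j(a_k,a_{k+1})|\le\delta$ throughout.

**Theorem 1** *Fix $N,J\ge1$. Put $p=2J+7$ and $d=2+(2p-1)N$. Let $D\ge2d$ be even, and let $r_0=1/(16D)$. To each quadratic system of size $(N,J)$ one can assign a chain with $D$ states such that:*

*(a) We have $r\le r_0$, with equality if and only if the system has a trajectory.*

*(b) There are affine maps $E_t:\mathbb R^N\times\mathbb R^N\to H$, $2p$-periodic in $t$, such that $E_t(a,a')$ determines $a$ and the following holds. Let $\Omega$ be the set of all shifts of the sequences*
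$$\phi_t=E_t\big(a_{\lfloor t/p\rfloor},a_{\lfloor t/p\rfloor+1}\big),$$
*where $(a_k)$ is a trajectory. If $r=r_0$, a scheme is optimal if and only if it gives $\Omega$ probability one.*

*(c) If $0<\delta\le1$ and there is no $\delta$-trajectory of length $L$, then $r\le r_0-c\delta^2/L$, where $c>0$ depends only on $J$ and $D$.*

*(d) All ratios $P(x,y)/(\mu(x)\mu(y))$ lie in $[\frac12,\frac32]$. A rational system gives a rational chain, computable in polynomial time for fixed $N,J,D$.*

**Proof** See Section 6.5. ∎

**Example 3** Write $a=(\alpha,\zeta)\in\mathbb R\times\mathbb C$, and impose $\alpha^2=|\zeta|^2$, $\alpha\alpha'=\alpha^2$ and $\alpha\zeta'=\zeta^2$. Then $\zeta/\alpha$ follows the angle-doubling map. The resulting chain has an optimal scheme of positive entropy.

The rest of this section describes the construction. Each transformation has two parts, a *register* and a *clock*. The register has $p$ layers and passes its content to the next layer at each time step. The layers have different norms, so the variance constraint can test a different quadratic equation in each.

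A register alone does not suffice, because its $p$ time shifts can be superposed, which averages the tests away. The clock prevents this. It earns slightly more correlation per unit of variance than the register, but its variance must oscillate with period $p$. The objective is largest when the register is almost empty at the peaks of this oscillation, and only one time shift achieves that. The mechanism resembles the locking of commensurate phases in the Frenkel–Kontorova model [16].

### 3.2 The Clock

Put $\theta=\pi/p$, $\lambda=1/(2+\cos\theta)$ and $x_t^\circ=\sqrt\lambda\,e^{\mathrm it\theta}$. Let $\epsilon>0$ be a small rational number. Let $\omega$ be a rational point of the unit circle with $|\omega-e^{\mathrm i\theta}|\le\epsilon$. On $\mathbb C$, viewed as a real plane, define
$$Q(z)=|z|^2+\tfrac12\operatorname{Re}(\omega z^2),\qquad K(z,z')=(1+\epsilon)\,Q(z-\bar\omega z'),$$
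$$\|z\|^2=Q(z)+Q(\bar\omega z)=2|z|^2+\operatorname{Re}(\omega)\operatorname{Re}(z^2).$$
Direct substitution gives $K(\bar z',\bar z)=K(z,z')$ and $\|\bar z\|=\|z\|$.

**Lemma 1** *For all small $\epsilon$, there are a rational $\nu$ and a sequence $x_t^*\in\mathbb C$ with $x^*_{t+p}=-x_t^*$ and $x^*_{-t}=\overline{x_t^*}$ such that the following hold. Write $w_t=\|x_t^*\|^2$ and $\nu_t=\nu\mathbf 1\{p\mid t\}$.*

*(a) For each $t$, the function $z\mapsto K(x^*_{t-1},z)+K(z,x^*_{t+1})+(\nu_t-\epsilon)\|z\|^2$ has zero gradient at $x_t^*$. Moreover,*
$$\sum_{t=0}^{p-1}\big[K(x_t^*,x_{t+1}^*)+(\nu_t-\epsilon)w_t\big]=0.\tag{3.1}$$

*(b) The $w_t$ are rational, $w_0=1-\epsilon$, $x_t^*=x_t^\circ+O(\epsilon)$, and $\nu=2p\lambda\epsilon+O(\epsilon^2)$.*

*(c) The equations $f_{t-1}+f_t=(1+\nu_t)(1-w_t)$ have a unique $p$-periodic solution. It is rational, $f_0=f_{p-1}=(1+\nu)\epsilon/2$, and $f_1,\dots,f_{p-2}$ have positive limits as $\epsilon\to0$.*

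**Proof** See Section 6.3. ∎

### 3.3 The Register

Set $g_j=0$ for $j>J$. For $y=(y^-,y^+)\in\mathbb R^N\times\mathbb R^N$, let
$$q_0(y)=|y^-|^2,\qquad q_j(y)=\tfrac12|y|^2+g_j(y)\quad(1\le j\le p-2),\qquad q_{p-1}(y)=|y^+|^2.$$
A register vector is $u=(u^0,u^1,\dots,u^{p-1},u^\bullet)$. Here $u^0\in\mathbb R^N$, $u^j\in\mathbb R^{2N}$ for $1\le j\le p-1$, and $u^\bullet$ lies in an arbitrary Euclidean space, which will account for the unused part of $H$. The components are orthogonal, with norms
$$\|u^0\|^2=\epsilon|u^0|^2,\qquad\|u^j\|^2=f_{j-1}q_{j-1}(u^j)+f_jq_j(u^j).\tag{3.2}$$
Errors in passing the content from one layer to the next are measured by
$$\begin{aligned}R(u,v)={}&f_0|u^0-(v^1)^-|^2+\sum_{j=1}^{p-2}f_jq_j(u^j-v^{j+1})\\&+f_0|(u^{p-1})^+-v^0|^2+\tfrac12\big(\|u^\bullet\|^2+\|v^\bullet\|^2\big).\end{aligned}$$

Let $\mathcal V$ be the space of pairs $\xi=(x,u)$ with $x\in\mathbb C$ and $\|\xi\|^2=\|x\|^2+\|u\|^2$. The quadratic form $S(\xi,\xi')=K(x,x')+R(u,u')$ is nonnegative, and
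$$S(\xi,0)+S(0,\xi)=\|\xi\|^2+\epsilon\|x\|^2+\nu\|u^0\|^2.\tag{3.3}$$
The correlation form of our chain will be a multiple of the bilinear form
$$b(\xi,\xi')=S(\xi,0)+S(0,\xi')-S(\xi,\xi').$$
Obtaining a bilinear form from squared differences in this way is familiar from Ando's description of the numerical radius [17]. For small $\epsilon$, Cauchy–Schwarz and (3.3) give $|b(\xi,\xi')|\le4\|\xi\|\|\xi'\|$.

We encode a trajectory $(a_k)$ by
$$x_t=x_t^*,\qquad u^0_{kp}=a_k,\qquad u^j_{kp+j}=(a_k,a_{k+1})\quad(1\le j\le p-1),\tag{3.4}$$
with all other components zero. Every $q_j(a_k,a_{k+1})$ equals one, so these are unit vectors by Lemma 1.

### 3.4 An Optimality Certificate

For a function $\Phi:\mathbb C\to\mathbb R$ and a *window* of unit vectors $\xi_0,\dots,\xi_{4p}$, define
$$W=4\nu+\sum_{t=0}^{4p-1}\big[S(\xi_t,\xi_{t+1})-\epsilon\|x_t\|^2-\nu\|u_t^0\|^2\big]+\Phi(x_{4p})-\Phi(x_0).$$
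The function $\Phi$ plays the role of a sub-action in ergodic optimization [18]. If $\Phi$ is continuous, then by (3.3) every stationary sequence of unit vectors satisfies
$$\mathbb E\,W=4p\,\big(1+\nu/p-\mathbb E\,b(\xi_0,\xi_1)\big).\tag{3.5}$$

**Lemma 2** *One can choose $\epsilon$, $\omega$, a continuous $\Phi$ and a constant $C_*$, depending only on $p$, so that $W\ge0$ for every window. Moreover, a window with $W\le\epsilon^2$ can be relabelled as $\xi_m,\dots,\xi_{m+4p}$, for some integer $m$, so that:*

*(a) $|x_t-x_t^*|\le C_*\sqrt W$ throughout the window.*

*(b) Whenever $[kp,kp+p]\subseteq[m+p,m+3p]$, the vectors $a_k=u^0_{kp}$ and $a_{k+1}=u^0_{kp+p}$ form a $C_*\sqrt W$-trajectory of length one. The vectors $u_{kp},\dots,u_{kp+p}$ are within $C_*\sqrt W$ of the values prescribed by (3.4).*

**Proof** See Section 6.4. ∎

## 4 Applications to the Computation of NMC

A configuration of a one-tape Turing machine consists of a state and an arbitrary bi-infinite tape, indexed relative to the head. It is *immortal* if the machine never halts from it. We use two known results.

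**Theorem 2** *(a) (Hooper [14]) It is undecidable whether a given Turing machine has an immortal configuration. (b) (Jeandel [15]) Some Turing machine has an immortal configuration but halts from every computable configuration.*

In the next three theorems, $D$ is any fixed even integer with $D\ge130{,}000$. We have not tried to reduce this bound.

**Theorem 3** *No algorithm decides, given a rational chain with $D$ states, whether $r\ge1/(16D)$. Equivalently, no algorithm decides whether $\rho_n\ge n/(16D)$ for every $n$.*

**Proof** See Section 6.7. ∎

**Note 1** The first-order theory of the real field is decidable [19]. Hence $r$ is not a semialgebraic function of $P$ defined over $\mathbb Q$. This excludes any formula for $r$ by a finite eigenvalue problem or semidefinite program whose data are such functions. By Proposition 2, the obstruction disappears for complex transformations.

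A transformation is *computable* if its $D$ values are computable real numbers. On each finite path, a rational chain has a maximizer with algebraic values. This property can be lost in the limit.

**Theorem 4** *There are a rational chain with $D$ states and $r=1/(16D)$, and a compact set $\mathcal K\subset H$ with no computable element, such that under every optimal scheme all $\phi_t$ lie in $\mathcal K$ almost surely. In particular, each computable $\psi\in H$ has a neighborhood that contains only $o(n)$ terms of any maximizer of (2.1).*

**Proof** See Section 6.7. ∎

Partitioning approximates $\rho_n$ within any fixed relative error. Our last result determines the cost of a fixed additive error.

**Theorem 5** *Given a rational chain with $D$ states and an integer $n$ in binary, approximating $\rho_n$ within additive error one is PSPACE-hard, and can be done in polynomial space.*

**Proof** See Section 6.8. ∎

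## 5 Conclusion

We studied the NMC per edge of a stationary Markov chain. For reversible chains, or for complex transformations, it is a spectral quantity. In general, requiring one real transformation of unit variance at each time is enough to impose arbitrary quadratic dynamics on the optimizers. Undecidability, noncomputable optimizers and PSPACE-hardness follow, on a path and with a fixed alphabet. Stationary chains with two states are reversible, while our examples have about $10^5$ states. The smallest alphabet for which these phenomena occur remains open.

## 6 Proofs

### 6.1 Proof of Proposition 1

Splitting a path at a node gives $\rho_{m+n}\le\rho_m+\rho_n$. Hence the limit exists and equals $\inf_n\rho_n/n$.

Place $k$ copies of a maximizer for $\rho_n$ side by side, and choose their signs successively so that every joining edge contributes a nonnegative amount. This gives $\rho_{k(n+1)-1}\ge k\rho_n$, so $r\ge\rho_n/(n+1)$.

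By stationarity, the value of a scheme is at most $\rho_n/n$ for every $n$. The periodic scheme in the statement has value at least $(\rho_n-1)/(n+1)$. The set of schemes is weakly compact and the value is continuous on it, which proves the last claim.

### 6.2 Proof of Proposition 2

For real or complex unit vectors, put $\hat\phi(\vartheta)=\sum_{t=0}^n\phi_te^{-\mathrm it\vartheta}$. With the inner product conjugate-linear in its first argument,
$$\sum_{t=0}^{n-1}\langle\phi_t,T\phi_{t+1}\rangle=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\vartheta}\langle\hat\phi,T\hat\phi\rangle\,d\vartheta.$$
By Parseval's identity, the modulus is at most $(n+1)\operatorname{nr}(T)$. In the complex case, $\phi_t=e^{\mathrm it\vartheta}v$ attains $\operatorname{nr}(T)$ on every edge for suitable $v$ and $\vartheta$.

Also $\operatorname{nr}(T)\le\|T\|=\rho_1$. For a reversible chain, $T$ has a real unit eigenvector $v$ with eigenvalue $\pm\rho_1$, and $\phi_t=(\pm1)^tv$ attains $\rho_1$ on every edge.

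### 6.3 Proof of Lemma 1

Minimize
$$\mathcal E(x)=\sum_{t=0}^{p-1}\big[K(x_t,x_{t+1})-\epsilon\|x_t\|^2\big]\quad\text{subject to }x_0=1,\ x_p=-1.$$
For $\epsilon=0$ and $\omega=e^{\mathrm i\theta}$, the Hessian in $x_1,\dots,x_{p-1}$ is positive definite and the minimizer is $e^{\mathrm it\theta}$. So for small $\epsilon$ there is a unique minimizer $\hat x_t=e^{\mathrm it\theta}+O(\epsilon)$. Its coordinates are rational, because it solves a rational linear system.

Extend $\hat x$ by $\hat x_{t+p}=-\hat x_t$. The problem is invariant under $x_t\mapsto-\bar x_{p-t}$, so uniqueness gives $\hat x_{-t}=\overline{\hat x_t}$.

The gradient condition in (a) holds for $\hat x$ when $p\nmid t$, by minimality. At $t=0$, the function in (a) is invariant under conjugation, so its derivative at $z=1$ in the imaginary direction vanishes. A unique rational $\nu$ makes the real derivative vanish as well. Antiperiodicity covers the other multiples of $p$.

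Pairing the gradient conditions with $\hat x_t$ and summing over a period gives $\mathcal E(\hat x)+\nu\|1\|^2=0$. This is (3.1) for $\hat x$. Since $\sum_{t=0}^{p-1}e^{2\mathrm it\theta}=0$, we have $\mathcal E(\hat x)=-2p\epsilon+O(\epsilon^2)$. Also $\|1\|^2=1/\lambda+O(\epsilon)$. Setting $x^*=\sqrt{1-\epsilon}\,\hat x/\|1\|$ proves (a) and (b).

Since $p$ is odd, the cyclic linear system in (c) is invertible. Its right side is even in $t$, so $f_{-1-t}=f_t$. The equation at $t=0$ now gives $f_0=f_{p-1}=(1+\nu)\epsilon/2$. Finally,
$$w_t=\lambda(2+\cos\theta\cos2t\theta)+O(\epsilon),\tag{6.1}$$
and substitution shows that $f_t=\frac\lambda2\big(\cos\theta-\cos(2t+1)\theta\big)+O(\epsilon)$. The leading term is positive for $1\le t\le p-2$.

### 6.4 Proof of Lemma 2

Until Step 4, we let $\epsilon\to0$. Constants $C$ and terms $o(1)$ are uniform over windows and quadratic systems with the given $p$. By Lemma 1(c), the norms $\|u^j\|$ and $|u^j|$ are uniformly equivalent for $1\le j\le p-1$.

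**Choice of $\Phi$.** The differential of $z\mapsto K(x^*_{m-1},z)$ at $x_m^*$ is $O(\epsilon)$, because $x^*_{m-1}-\bar\omega x_m^*=O(\epsilon)$. Since $|x_m^*|$ is bounded away from zero, there is a quadratic form $\Phi_m$ with coefficients $O(\epsilon)$ whose differential at $x_m^*$ is the negative of that differential.

Fix smooth cutoffs $\chi_0,\dots,\chi_{2p-1}$ with disjoint compact supports, such that $\chi_m=1$ near $x_m^\circ$. Put $\Phi=\sum_m\chi_m\Phi_m$. Both the supremum norm and the Lipschitz constant of $\Phi$ are $O(\epsilon)$.

It suffices to consider a window with $W\le\epsilon^2$.

**Step 1: the clock is close to a shift of $x^\circ$.** The definition of $W$ gives $\sum_tS(\xi_t,\xi_{t+1})=O(\epsilon)$. Hence $x_t=e^{\mathrm it\theta}x_0+o(1)$. In particular, $\Phi(x_{4p})-\Phi(x_0)=o(\epsilon)$. Since $\epsilon\le2f_0$,
$$\|u_t^0\|^2\le4R(u_t,u_{t+1})+2\epsilon|u^1_{t+1}|^2,\tag{6.2}$$
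and this is $O(\epsilon)$ for $t<4p$. Using $W\le\epsilon^2$ again, we obtain $\sum_{t<4p}\|x_t\|^2\ge4\nu/\epsilon-o(1)$. The left side is $8p|x_0|^2+o(1)$, so
$$|x_0|^2\ge\lambda-o(1).\tag{6.3}$$

For an upper bound, put $\alpha_t=S(\xi_t,0)$ and $\beta_t=S(0,\xi_t)$. By (3.3), $\alpha_t+\beta_t=1+o(1)$. Since $\sqrt S$ is a seminorm,
$$\big|\sqrt{\alpha_t}-\sqrt{\beta_{t+1}}\big|\le\sqrt{S(\xi_t,\xi_{t+1})}=o(1).$$
Thus $\alpha_t+\alpha_{t+1}=1+o(1)$. As $p$ is odd, also $\alpha_t+\alpha_{t+p}=1+o(1)$. Now $\alpha_t\ge Q(x_t)$ and $x_{t+p}=-x_t+o(1)$. Therefore $2Q(x_t)\le1+o(1)$ for $0\le t<p$.

Write $x_0=|x_0|e^{\mathrm i\varphi}$, and let $\Delta\in[0,\theta/2]$ be the distance from $\varphi$ to $\theta\mathbb Z$. We have
$$2Q(x_t)=|x_0|^2\big(2+\cos(2\varphi+(2t+1)\theta)\big)+o(1).$$
Maximizing over $t$ gives
$$|x_0|^2\big(2+\cos(\theta-2\Delta)\big)\le\lambda(2+\cos\theta)+o(1).$$
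Together with (6.3), this forces $\Delta=o(1)$ and $|x_0|^2=\lambda+o(1)$.

We may therefore relabel the times as $m,\dots,m+4p$, with $0\le m<2p$, so that $x_t=x_t^\circ+o(1)$. At both ends of the window, $\Phi=\Phi_m$.

**Step 2: the other time shifts of the register are penalized.** Let $I=\{m,\dots,m+4p-1\}$, and put
$$\Pi=\sum_{t\in I}R(u_t,u_{t+1}),\qquad Z_t=\|u_t\|^2-\|u_t^{\,t\bmod p}\|^2,\qquad Z=\sum_{t\in I,\ p\mid t}Z_t.$$
Step 1 gives $\Pi=o(1)$. It also gives $Z=o(1)$, since $\|x_t\|^2=1-o(1)$ when $p\mid t$. Define the quadratic form
$$\mathcal L(x)=\sum_{t\in I}\big[K(x_t,x_{t+1})+(\nu_t-\epsilon)\|x_t\|^2\big]+\Phi_m(x_{m+4p})-\Phi_m(x_m).$$
The set $I$ contains four multiples of $p$. Using $\|x_t\|^2+\|u_t\|^2=1$ at these times, we get the exact identity
$$W=\mathcal L(x)+\Pi+\nu Z-\nu\sum_{t\in I,\ p\nmid t}\|u_t^0\|^2.\tag{6.4}$$

For $p\nmid\tau$, call $u^1_{\tau+1},u^2_{\tau+2},\dots,u^{p-1}_{\tau+p-1}$ a *diagonal*. Exactly one of its times is a multiple of $p$. If that time lies in $I$, the corresponding entry is counted in $Z$. Successive entries within the window differ by at most $C\sqrt\Pi$. So in that case every entry within the window has squared length at most $C(\Pi+Z)$.

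Let $t\in I$ with $p\nmid t$. At least one of the two multiples of $p$ adjacent to $t$ lies in $I$. If the later one does, apply the preceding bound to the diagonal starting at $u^1_{t+1}$ and use (6.2). Otherwise, use the diagonal ending at $u^{p-1}_{t-1}$ and the analogous inequality
$$\|u_t^0\|^2\le4R(u_{t-1},u_t)+2\epsilon|u^{p-1}_{t-1}|^2.$$
In both cases,
$$\|u_t^0\|^2\le C(\Pi+\epsilon Z)\qquad(t\in I,\ p\nmid t).\tag{6.5}$$

Any diagonal that meets $[m+p,m+3p]$ has all its times in $I$. Since also $\|u_t^\bullet\|^2\le2\Pi$, we conclude that
$$Z_t\le C(\Pi+Z)\qquad(m+p\le t\le m+3p).\tag{6.6}$$

**Step 3: the register fixes the phase of the clock.** Write $x=\varrho x^*+z$, where $\varrho$ is real and $z$ is orthogonal to $x^*$ for the standard real inner product on $\mathbb C^{4p+1}$. Then $\varrho=1+o(1)$ and $|z|=o(1)$.

The gradient of $\mathcal L$ vanishes at $x^*$. At interior times this is Lemma 1(a). At the right end it is the definition of $\Phi_m$, and at the left end it follows from the two together. Therefore
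$$\mathcal L(x)=\mathcal L(z)\ge\sum_{t\in I}K(z_t,z_{t+1})-C\epsilon|z|^2.\tag{6.7}$$

Put $h=(p-1)/2=J+3$. Choose a period $[kp,kp+p]\subseteq[m+p,m+3p]$, and let
$$\Gamma(x)=\|x_{kp+h}\|^2-\|x_{kp+h+1}\|^2.$$
Since $w_h=w_{h+1}$, we have $\Gamma(x^*)=0$. Hence $\Gamma(x)=\ell(z)+o(1)|z|$, where $\ell$ is the limit of the differential of $\Gamma$ at $x^*$. A direct computation gives $\ell(\mathrm ix^\circ)=-4\lambda\cos\theta\sin\theta\ne0$. It follows that the form
$$\sum_{t\in I}|z_t-e^{-\mathrm i\theta}z_{t+1}|^2+(z\cdot x^\circ)^2+\ell(z)^2$$
is positive definite on $\mathbb C^{4p+1}$. Indeed, its first term vanishes only on complex multiples of $x^\circ$. The second term then forces the multiple to be imaginary, and the third forces it to be zero.

For our $z$ we have $z\cdot x^\circ=o(1)|z|$. So for small $\epsilon$,
$$|z|^2\le C\Big(\sum_{t\in I}K(z_t,z_{t+1})+\Gamma(x)^2\Big).$$
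Combining this with (6.7) gives
$$\mathcal L(x)\ge\epsilon|z|^2-C\epsilon\,\Gamma(x)^2.\tag{6.8}$$

The forms $g_{h-2},\dots,g_{h+1}$ vanish. Thus layers $h$ and $h+1$ have the same squared norm, namely $(1-w_h)|y|^2/2$. The unit-norm constraints give $\Gamma(x)=\|u_{kp+h+1}\|^2-\|u_{kp+h}\|^2$. By (6.6), $|\Gamma(x)|\le C(\sqrt\Pi+\Pi+Z)$, and so $\Gamma(x)^2\le C(\Pi+Z^2)$.

Insert this, (6.5) and (6.8) into (6.4). Since $Z=o(1)$ and $\nu/\epsilon$ has a positive limit, we obtain
$$W\ge\epsilon|z|^2+\tfrac12\Pi+\tfrac12\nu Z\ge0\tag{6.9}$$
for all sufficiently small $\epsilon$.

**Step 4: decoding.** Fix such an $\epsilon$, and fix $\omega$. Take $\epsilon$ small enough that $\varrho>1/2$, that $x_0^*,\dots,x^*_{2p-1}$ are distinct, and that $w_{h-1}\ne w_h$. The last is possible by (6.1). Constants may now depend on $\epsilon$.

Put $\eta=\sqrt W$. Take a period as in (b), and let $y=(a_k,a_{k+1})$. By (6.6) and (6.9), we have $|z|=O(\eta)$, $Z_t=O(\eta^2)$ on this period, and $u^j_{kp+j}=y+O(\eta)$ for $1\le j\le p-1$. The unit-norm constraints become
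$$\varrho^2w_j+f_{j-1}q_{j-1}(y)+f_jq_j(y)=1+O(\eta)\qquad(1\le j\le p-1).\tag{6.10}$$
For $j=h-1$ and $j=h$, they read
$$(\varrho^2-1)w_j+\big(\tfrac12|y|^2-1\big)(1-w_j)=O(\eta).$$
These two equations have determinant $w_{h-1}-w_h\ne0$. Hence $\varrho=1+O(\eta)$, which proves (a).

At time $kp$, the constraint is $\varrho^2(1-\epsilon)+\epsilon|a_k|^2=1+O(\eta)$. So $|a_k|=1+O(\eta)$, and likewise $|a_{k+1}|=1+O(\eta)$. In particular $q_0(y)=1+O(\eta)$. Since $f_{j-1}+f_j=1-w_j$, induction in (6.10) gives $q_j(y)=1+O(\eta)$ for every $j$. Therefore $g_j(y)=O(\eta)$ for $1\le j\le J$, which proves (b).

### 6.5 Proof of Theorem 1

We first realize $b$ by a chain. The subspace $\{u^\bullet=0\}$ of $\mathcal V$ has dimension $d$. Apply Gram–Schmidt to its standard basis and rescale by powers of two. This gives an orthogonal basis $e_1,\dots,e_d$ with $\gamma_i=\|e_i\|^2\in[1,4]$, which is rational if the system is rational.

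Put $b_{ij}=b(e_i,e_j)$. Extend the indices up to $D/2$ by setting the new $\gamma_i$ to one and the new $b_{ij}$ to zero. Let $\Sigma=\sum_i\gamma_i\le2D$ and $\kappa=r_0/(1+\nu/p)$. On the states $(i,\sigma)$ with $1\le i\le D/2$ and $\sigma=\pm1$, define
$$P\big((i,\sigma),(j,\sigma')\big)=\frac{\gamma_i\gamma_j}{4\Sigma^2}+\frac{\kappa\,\sigma\sigma'\,b_{ij}}{4\Sigma}.$$
Both marginals equal $\mu(i,\sigma)=\gamma_i/(2\Sigma)$. Since $|b_{ij}|\le4\gamma_i\gamma_j$, the ratio of the second term to the first has modulus at most $4\kappa\Sigma\le1/2$. The clock data depend only on $J$, so (d) follows.

Map $\sum_i\xi_ie_i$ to the function $(i,\sigma)\mapsto\sigma\sqrt\Sigma\,\xi_i$, with $\xi_i=0$ for $i>d$. This is an isometry into $H$, and on its image $\langle\cdot,T\cdot\rangle=\kappa b$. The orthogonal complement of the image consists of the $\phi\in H$ with $\phi(i,1)=\phi(i,-1)$ for all $i\le d$. The correlation form vanishes when either argument lies there.

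Take this complement as the space of $u^\bullet$. Then $H=\mathcal V$ and $\langle\cdot,T\cdot\rangle=\kappa b$. By (3.5), every scheme has value
$$r_0-\frac{\kappa}{4p}\,\mathbb E\,W.\tag{6.11}$$
Lemma 2 and Proposition 1 give $r\le r_0$.

Define $E_t$ by (3.4). If a trajectory exists, $\Omega$ is nonempty, compact and shift-invariant, so it carries a scheme. On $\Omega$ we have $R=0$, and the $\Phi$ terms cancel. By (3.1), each period contributes $-\nu w_0-\nu\epsilon=-\nu$ to the sum in $W$. Hence $W=0$, and every scheme carried by $\Omega$ has value $r_0$.

Conversely, under a scheme of value $r_0$, almost surely every window has $W=0$. The points $x_t^*$ are distinct for distinct $t$ modulo $2p$. By Lemma 2(a), the labels of overlapping windows therefore agree modulo $2p$. Lemma 2(b) then shows that the sequence lies in $\Omega$. Since optimal schemes exist, this proves (a) and (b).

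For (c), suppose that $Lp$ consecutive windows all have $W\le c'\delta^2$, where $c'>0$ is small and depends only on $p$. Their labels again agree, and Lemma 2(b) yields a $\delta$-trajectory of length $L$. If no such trajectory exists, the sum of $W$ over any $Lp$ consecutive windows is at least $c'\delta^2$. Thus $\mathbb E\,W\ge c'\delta^2/(Lp)$, and (6.11) proves (c).

### 6.6 A Lemma on Bounded Integer Variables

To keep the number of states fixed, we need to test integrality with a fixed number of equations. We do this by counting down over many time steps.

A *program* consists of an integer $M\ge1$ and 16 integer polynomials $F_i(v,z,v',z')$ of degree at most two. Its states are pairs $(v,z)\in[0,1]^2\times\{0,\dots,M\}^{16}$. A *run* is a bi-infinite sequence of states in which consecutive states satisfy $F_i=0$ for all $i$. Let $\Lambda\ge2$ be an integer bounding $M$ and the absolute values of the coefficients.

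**Lemma 3** *From a program one can compute, in polynomial time, a rational quadratic system of size $(103,152)$ such that:*

*(a) The system has a trajectory if and only if the program has a run. If a term of a trajectory is computable, then so is a state of some run.*

*(b) If the $F_i$ do not involve $v,v'$ and there is no run, then there is no $\Lambda^{-C}$-trajectory of length $\Lambda^C$, where $C$ is an absolute constant.*

For this size, Theorem 1 applies to every even $D\ge127{,}930$.

**Proof** Add counters $n_1,\dots,n_{16}$, selectors $\beta_0,\dots,\beta_{16}$ and variables $\gamma_1,\dots,\gamma_{16}$. Treat all variables as real. Require each of the 34 expressions $v_i(1-v_i)$, $z_i(M-z_i)$ and $n_i(M-n_i)$ to equal the square of its own slack variable. Also impose
$$\begin{gathered}\beta_i^2=\beta_i,\qquad\textstyle\sum_i\beta_i=1,\qquad\gamma_i=F_i(v,z,v',z'),\\(1-\beta_0)(v'-v)=0,\qquad(1-\beta_0)(z'-z)=0,\qquad(1-\beta_0)(n_i'-n_i+\beta_i)=0,\\\beta_0n=0,\qquad\beta_0\gamma=0,\qquad\beta_0(n'-z')=0.\end{gathered}$$
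These are 150 equations $G(\zeta,\zeta')=0$ of degree at most two, between consecutive vectors in $\mathbb R^{101}$.

Call a step *active* if $\beta_0=1$ and *idle* otherwise. An idle step fixes $(v,z)$ and lowers one counter by one, so at most $16M$ idle steps occur in a row. Between consecutive active steps, the counters go from $z$ to $0$. Hence $z$ is an integer vector, and the active steps of a bi-infinite solution form a run. Conversely, inserting idle steps turns any run into a solution.

All terms of bi-infinite solutions satisfy $|\zeta|\le\Lambda_0=\Lambda^{C_0}$ for an absolute integer $C_0$. Write $a=(\alpha,\mathbf a,\tilde\alpha)\in\mathbb R\times\mathbb R^{101}\times\mathbb R$. Take the quadratic forms
$$4\alpha^2-|a|^2,\qquad\alpha(\alpha'-\alpha),\qquad\alpha^2\,G(\Lambda_0\mathbf a/\alpha,\ \Lambda_0\mathbf a'/\alpha),$$
divided by a fixed power of $\Lambda$ to meet Definition 3. On a trajectory, $\alpha=\pm1/2$ is constant and $\zeta=\Lambda_0\mathbf a/\alpha$ is a solution. A solution gives a trajectory by taking $\alpha=1/2$ and $\mathbf a=\zeta/(2\Lambda_0)$, with $\tilde\alpha$ chosen so that $|a|=1$. This proves (a).

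For (b), a $\delta$-trajectory with small $\delta$ gives vectors $\zeta$ of norm at most $3\Lambda_0$. They satisfy every equation within $\delta'=\Lambda^{C_1}\delta$, where $C_1$ is absolute. Take $\delta=\Lambda^{-C}$ with $C$ large. Each selector is then within $2\delta'$ of $0$ or $1$, and exactly one is near $1$. The range constraints, and the relations for an active or an idle step, hold with error $O(\delta')$.

As before, only $O(M)$ idle steps occur in a row. Between two active steps, $z$ stays within $O(M\delta')$ of the vector that counts the decrements of each counter. This integer vector lies in $\{0,\dots,M\}^{16}$. Consecutive such vectors satisfy $|F_i|\le\Lambda^{O(1)}\delta'<1$, and therefore $F_i=0$.

For large $C$, a length of $\Lambda^C$ yields more than $(M+1)^{16}$ consecutive exact steps. Some state then repeats, which gives a periodic run. ∎

### 6.7 Proofs of Theorems 3 and 4

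We translate a Turing machine into a program. The tape is stored in two real numbers, as in [11, 12]. The instruction table is stored in one integer, using Gödel's coding by coprime numbers.

We may assume that the states and the symbols are both $\{0,\dots,B-1\}$. Added states and symbols receive no instructions. Added symbols in an immortal configuration are never scanned, so they can be replaced by a fixed original symbol.

The integer variables are the state $q$, the scanned symbol $s$, the written symbol $\tilde s$, direction variables $m_L,m_R$, and a quotient $k$. Three further variables enforce $q,s,\tilde s\le B-1$, through equations such as $q+\bar q=B-1$. We impose $m_L+m_R=1$. A proposed instruction has the code
$$c=1+q+Bs+B^2q'+B^3\tilde s+B^4m_R\in\{1,\dots,2B^4\}.$$
Let $B_1=(2B^4)!$. The numbers $1+cB_1$ are pairwise coprime. Let $A$ be their product over the codes of the actual instructions, and let $M=\max(A,B)$. The quadratic equation
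$$(1+cB_1)\,k=A\tag{6.12}$$
has an admissible solution $k$ exactly when the proposed instruction belongs to the machine.

The real variables $v_1,v_2$ hold the left and right half-tapes. We impose
$$m_R(2Bv_1'-v_1-2\tilde s)=0,\qquad m_R(2Bv_2-v_2'-2s')=0,\tag{6.13}$$
and the same two equations with $m_L$ in place of $m_R$ and with the indices $1,2$ exchanged. This uses nine integer variables and nine equations. We pad both lists to length 16.

Suppose the machine has an immortal configuration. The configuration space is compact, and the step map is continuous on a closed domain. Hence there is a bi-infinite computation. Encoding each half-tape $s_1s_2\cdots$ as $\sum_i2s_i(2B)^{-i}$ gives a run.

Conversely, assign an infinite word to each $v\in[0,1]$ as follows. If $v$ lies in one of the disjoint intervals $[2s/(2B),(2s+1)/(2B)]$ with $0\le s<B$, its word is $s$ followed by the word of $2Bv-2s$. Otherwise its word is $000\cdots$. By (6.12) and (6.13), this maps every run to a bi-infinite computation. So every state of a run gives an immortal configuration.

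By Lemma 3(a) and Theorem 1(a), the resulting chain has $r\ge r_0$ exactly when the machine has an immortal configuration. Theorem 2(a) now proves Theorem 3. Its second formulation follows from $r=\inf_n\rho_n/n$.

For Theorem 4, use the machine of Theorem 2(b). Then $r=r_0$. Let $\mathcal K$ be the set of all terms of sequences in $\Omega$. It is compact, and by Theorem 1(b) all $\phi_t$ lie in it almost surely under every optimal scheme.

Suppose $\mathcal K$ has a computable element. The basis in Section 6.5 is rational, so by (3.4) some term of a trajectory is computable. By Lemma 3(a), some state of a run is computable.

The word of a computable $v$ is computable. Either the recursion eventually misses all the intervals, and the word is eventually zero, or each successive interval can be identified by approximation, since the intervals are separated. We obtain a computable immortal configuration, which is a contradiction.

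Finally, a computable $\psi$ has a closed neighborhood disjoint from $\mathcal K$. Suppose this neighborhood contained a fixed positive fraction of the terms of maximizers for infinitely many $n$. Then Proposition 1 would give an optimal scheme under which $\phi_0$ lies in it with positive probability. This is impossible.

### 6.8 Proof of Theorem 5

Fix a deterministic one-tape machine, with blank symbol $0$, that decides a PSPACE-complete language in polynomial space. We modify the program of Section 6.7 so that it uses only integer variables.

Store the half-tapes as integers $\ell_1,\ell_2$ in base $B$. Add a timer $\tau$ and a restart variable $m_0$. Keep the three range equations, and impose
$$\begin{gathered}m_L+m_R+m_0=1,\qquad(1+cB_1)k=(1-m_0)A,\\m_R(\ell_1'-B\ell_1-\tilde s)=0,\qquad m_R(\ell_2-B\ell_2'-s')=0,\\m_L(\ell_2'-B\ell_2-\tilde s)=0,\qquad m_L(\ell_1-B\ell_1'-s')=0,\\(1-m_0)(\tau'-\tau-1)=0,\qquad m_0(q-q_{\rm accept})=0,\\m_0\big((q',s',\ell_1',\ell_2',\tau')-z_{\rm init}\big)=0.\end{gathered}$$
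Here $z_{\rm init}$ is the initial configuration for the given input, with timer zero. There are 13 variables and 16 equations. Choose $M$, of polynomial bit length, to exceed $A$, $B$, the running time, and all half-tape values of the computation.

If the input is accepted, repeating its computation gives a run. Conversely, the timer forces every run to restart infinitely often, and the steps between two restarts form an accepting computation on the input. So a run exists exactly when the input is accepted.

Lemma 3 and Theorem 1 give a rational chain in polynomial time. If the input is accepted, then $r=r_0$. Otherwise, Lemma 3(b) and Theorem 1(c) give $r\le r_0-2^{-\ell}$, where $\ell$ is a fixed polynomial in the input length. Put $n=2^{\ell+2}$. By Proposition 1, $\rho_n\ge nr_0$ in the first case. In the second,
$$\rho_n\le(n+1)(r_0-2^{-\ell})\le nr_0-3.$$
An approximation within additive error one distinguishes the two cases.

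For the upper bound, note that the objective is affine in each transformation. Hence $\rho_n$ is also the largest sum of edge covariances over functions of variance at most one. Restrict these functions to values in $2^{-k}\mathbb Z$ of modulus at most $1+1/\min_x\mu(x)$. Every unit vector of $H$ is within $O(2^{-k})$ of such a function: multiply it by $1-2^{-k}$ and round. The optimum therefore changes by $O(n2^{-k})$, which is less than one for $k=\log_2n+O(1)$.

Each restricted function has polynomial bit length. The best value of a segment with prescribed end functions can be computed by trying every function at its midpoint and recursing on the two halves. The recursion has depth $O(\log n)$, so it uses polynomial space.
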